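# Finding Events as Unexpected as Any Itemset: Approximation Schemes for Excesses over Hidden Markov Models and for Bounded-Treewidth Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the search for the itemset whose frequency in data departs most from the prediction of a Bayesian network. Sampling makes each candidate cheap to assess, but exponentially many candidates remain. We give an algorithm that avoids this search. It returns an event, defined by a thresholded score, that competes up to an additive $\varepsilon$ with itemsets of every length. The data distribution is arbitrary.

Let there be $m$ attributes with at most $r$ values each. Relative to any given hidden Markov model with $R$ states, the algorithm competes with all over-represented itemsets in time $(mrR)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. Relative to any network of treewidth $w$, it competes with over- and under-represented itemsets in time $m^{O((w+1)\log r\log(1/\varepsilon))}$. Neither result assumes mixing or positive probabilities.

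The first result rests on an inequality that is independent of length and state space: a distribution with the $k$-wise marginals of a Markov chain exceeds the chain's probability of any itemset by at most $O(\log k/k)$. We also show that returning an approximately most interesting itemset is NP-hard even for networks without edges.

**Keywords:** Bayesian Networks, Unexpected Patterns, Sandwiching Approximation

## 1. INTRODUCTION

A discovered pattern is worth reporting when the user could not have predicted it. Jaroszewicz and Simovici [16] made this precise by describing the user's knowledge with a Bayesian network. They score an itemset by the difference between its frequency in the data and its probability in the network.

Jaroszewicz and Scheffer [15] showed that polynomially many samples from the data and the network suffice to identify the approximately best patterns. Their theorem bounds the number of samples and leaves the running time open. Their algorithm may visit exponentially many attribute sets, and their experiments cap the size of these sets. Support pruning does not help when the attributes record rare events, such as faults or purchases. An itemset stating that thousands of such events are absent can still be frequent, and it can be the most unexpected one.

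We ask whether the search itself can be done in polynomial time. If the answer has to be an itemset, the problem is NP-hard even for independent attributes (Theorem 3). We therefore allow the answer to be any efficiently testable event, and require it to be nearly as unexpected as the best itemset. For fixed accuracy and arbitrary data we obtain three results.

- **Over-represented itemsets** can be matched in polynomial time whenever the network's predictions about later attributes lie, up to a constant factor, in a known space of polynomial dimension. This covers hidden Markov models with polynomially many states, binary networks of logarithmic pathwidth, and some fully connected networks.
- **Deviations of both signs** can be matched in polynomial time when treewidth and domain size are bounded.
- For **Markov chains** with arbitrarily many states, both signs can be matched with an exponent polynomial in $\log\log m$.

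Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and the main theorem. Section 5 proves two lower bounds, and Section 6 concludes. The Appendix proves the main theorem.

## 2. RELATED WORK

Bounding long conjunctions by short ones is the problem of approximate inclusion–exclusion. For arbitrary distributions, length of order $\sqrt m$ is necessary and sufficient at constant accuracy [20]. If one of the two distributions is a product, length $O(\log(1/\varepsilon))$ suffices [11]. Bogdanov et al. [7] study the question for algebraically simple sources. For Markov chains, Benjamini, Pemantle and Peres [4] show that an optimally weighted second moment determines hitting probabilities within a factor of two. Our bound uses higher moments and has vanishing error.

Agnostic learning of conjunctions is closely related. Without distributional assumptions, Diakonikolas, Kane and Ren [10] achieve time $2^{\tilde O(m^{1/3})}$ at constant accuracy. Time $m^{O(\log(1/\varepsilon))}$ is known for product distributions [5] and symmetric distributions [12]. The latter work, by Feldman and Kothari, is the closest to ours, since it also adapts the features to the distribution. Symmetric binary distributions are hidden Markov models with $O(m)$ states.

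Recent algorithms learn richer classes under graphical models, assuming high-temperature conditions [8] or a local sampler [13]. We make neither assumption. We also need more than the average-case approximation that suffices for learning, because the data may concentrate where the network has almost no mass.

Several of our tools are known. Sandwiching functions, and their construction by squaring and by splitting on the first violated condition, appear in Bazzi [3]. Our linear program follows reliable learning by one-sided approximation [18]. The score in Lemma 2 is the compensator of a last passage time, studied in continuous time by Azéma [2]. Pseudo-trees are standard in inference [14, 9]. Grading an expansion by the paths that cover each term resembles the treatment of DNF formulas by Lecomte and Tan [19].

## 3. PROBLEM SETTING

A record is $x=(x_1,\dots,x_m)$, and each attribute has at most $r$ values. We assume $m,r\ge2$ and $0<\varepsilon\le1/2$. We write $\log$ for the base-two logarithm.

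Let $Q$ be the distribution of the network and $P$ that of the data. For a function $h$, $Ph$ and $Qh$ denote its expectations. An *itemset* fixes the values of some attributes, and its *length* is their number. We identify an itemset with its indicator function.

**Definition 1.** *With $g$ ranging over all itemsets, let*
$$\mathrm{OPT}=\max_g|Pg-Qg|,\qquad \mathrm{OPT}^+=\max_g\,(Pg-Qg).$$

Thus OPT is the largest interestingness of an attribute set in the sense of [15].

**Definition 2.** *The* discovery problem *is to compute, from independent samples of $P$ and $Q$, an efficiently testable event $A$ such that, with probability at least $1-\delta$,*
$$P(A)-Q(A)\ge \mathrm{OPT}-\varepsilon .$$
*The* excess problem *is the same with $\mathrm{OPT}^+$ in place of* OPT.

An under-represented itemset competes through its complement. The guarantee concerns $P$ itself, so memorizing the sample does not solve the problem. The intended setting is a stream, or a database much larger than the sample.

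Treewidth and pathwidth refer to the moral graph of the network. Our first result needs only the following property.

**Definition 3.** *$Q$ is $(R,\kappa)$-predictable if there are functions $\varphi_{t,j}(x_{\le t})$, for $t\le m$ and $j\le R$, with the following property. For every $t$ and every event $B$ determined by $x_{>t}$, some linear combination $\tilde e$ of $\varphi_{t,1},\dots,\varphi_{t,R}$ satisfies*
$$Q(B\mid x_{\le t})/\kappa\ \le\ \tilde e(x_{\le t})\ \le\ Q(B\mid x_{\le t})$$
*on all prefixes of positive probability. We assume that the $\varphi_{t,j}$ take rational values and are computable in polynomial time on every prefix.*

There are three basic examples.

1. A hidden Markov model with $R$ states, possibly time-dependent, is $(R,1)$-predictable. Take for $\varphi_{t,j}$ the posterior probability of state $j$ at time $t$, and zero on impossible prefixes.
2. A network of pathwidth $w$ is $(r^w,1)$-predictable. Order the attributes so that at most $w$ members of each prefix have a later neighbor, and take the indicators of their joint values.
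3. Consider a sigmoid network on $\{0,1\}^m$ in which $x_u$ has log-odds $b_u+\sum_{s<u}W_{us}x_s$. The biases and the weights $W_{t+1,t}$ are arbitrary. Suppose the other edges crossing each cut $(t,t+1)$ have total absolute weight at most $c$. Two prefixes with the same $x_t$ then give every continuation the same probability up to a factor $e^c$. So the network is $(2,e^c)$-predictable, although its graph may be complete.

## 4. FAST DISCOVERY OF UNEXPECTED EVENTS

The algorithm is shown in Table 1. It solves a linear program over a list of features, which is chosen from Table 2 before any data are seen.

**Table 1: The discovery algorithm**

> **Input:** a list $\mathcal F$ of $L$ features including the constant 1, sample access to $P$ and $Q$, and parameters $\varepsilon,\delta$.
>
> 1. **Repeat** $\lceil\log(2/\delta)\rceil$ times:
>    - (a) **Draw** $\Theta(L/\varepsilon^2)$ records from each source, giving empirical distributions $\hat P,\hat Q$.
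>    - (b) **Maximize** $\hat P\min(p,1)-\hat Q\max(p,0)$ over $p\in\operatorname{span}\mathcal F$.
>    - (c) **Choose** $\theta\in[0,1)$ to maximize $\hat P(p>\theta)-\hat Q(p>\theta)$, and store the event $\{p>\theta\}$.
> 2. **Estimate** $P(A)-Q(A)$ for all stored events from fresh records, to within $\varepsilon/8$ with overall confidence $1-\delta/2$.
> 3. **Return** the event with the largest estimate.

**Table 2: Feature lists.** Here $\Lambda=\max\{1,\lceil\log\log m\rceil\}$.

| Case | Background model | Features | Bound $k$ | Size $L$ |
|---|---|---|---|---|
| (a) | $(R,\kappa)$-predictable | products of at most $k$ functions $\mathbf 1[x_t=a]\varphi_{t,j}$ | $O(\frac\kappa\varepsilon\log\frac1\varepsilon)$ | $\le(mrR+1)^k$ |
| (b) | treewidth $w$ | rooted itemsets of length at most $k$ | $O((w+1)\log m\log\frac1\varepsilon)$ | $\le(8r)^k$ |
| (c) | Markov chain | all itemsets of length at most $k$ | $O(\frac{\Lambda^3}{\varepsilon^{2}}\log\frac\Lambda\varepsilon)$ | $\le(mr+1)^k$ |

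In case (b) the attributes are arranged in a binary tree of height $O((w+1)\log m)$, constructed in Section A.3. An itemset is *rooted* if its attribute set is closed under taking ancestors. The lists in (b) and (c) do not depend on the probability tables.

To see the idea behind case (a), note that an itemset holds exactly when none of its conditions is violated. The number of violations can have a heavy tail, which makes polynomials in it poor approximations. We instead weight each violation by the probability, given the record so far, that it is the last one. Under every distribution, this weighted count has an exponential tail and is rarely small when a violation occurs. A polynomial of constant degree in it therefore approximates the itemset. Predictability places the weighted counts of all itemsets in one small linear space.

**Theorem 1.** *Let $P$ be arbitrary. The algorithm solves*

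*(a) the excess problem in time $(mrR)^{O((\kappa/\varepsilon)\log(1/\varepsilon))}$, if $Q$ is $(R,\kappa)$-predictable and the $\varphi_{t,j}$ are given;*

*(b) the discovery problem in time $m^{O((w+1)\log r\log(1/\varepsilon))}$, if a tree decomposition of width $w$ of the network is given;*

*(c) the discovery problem in time $(mr)^{O(\Lambda^3\varepsilon^{-2}\log(\Lambda/\varepsilon))}$, if $x_1,\dots,x_m$ is a Markov chain under $Q$.*

*The constants are absolute. The bounds omit factors polynomial in $\log(1/\delta)$ and in the time to draw a record or evaluate a $\varphi_{t,j}$.*

Theorem 1 follows from a structural statement.

**Theorem 2.** *In each case of Table 2, every itemset $g$ has a function $u\in\operatorname{span}\mathcal F$ with $u\ge g$ everywhere and $Qu\le Qg+\varepsilon$. In cases (b) and (c), the same holds for $1-g$. In case (b), the absolute values of the coefficients of these functions sum to at most $(2r)^k$.*

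Both theorems are proved in the Appendix. We note some consequences here.

**Short itemsets.** For a Markov chain, take $\varphi_{t,j}=\mathbf 1[x_t=j]$, so that the nonzero features in (a) are itemsets. Suppose $P$ agrees with the chain on all itemsets of length at most $k$, where $k\ge2$. Then $Pg\le Pu=Qu$ gives
$$Pg\le Qg+O(\log k/k)$$
for every itemset $g$, uniformly in $m$, $r$ and the transition probabilities.

**A polynomial checklist.** In case (b), Theorem 2 gives
$$\mathrm{OPT}\le\varepsilon+(2r)^k\max_{g\in\mathcal F}|Pg-Qg|.$$
For fixed $w,r,\varepsilon$, checking polynomially many itemsets to inverse-polynomial accuracy thus certifies that no itemset is more than $2\varepsilon$-interesting, or else exhibits a discrepant one.

**Hidden nodes.** Cases (b) and (c) extend to unobserved nodes when the tables are known. Complete each data record by sampling the hidden values from their conditional distribution under $Q$, or arbitrarily if the record is impossible under $Q$. Then run the algorithm on the completed records. Visible itemsets keep their probabilities, so the output is a randomized test on visible records with the same guarantee. The parameters $m,r,w$ then refer to the completed model.

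**Learning.** If every conjunction is within $\varepsilon$ in $L_1(Q)$ of the span of $L$ efficiently computable features, $L_1$ regression agnostically learns conjunctions under $Q$ with excess error $O(\varepsilon)$ in time $\mathrm{poly}(m,L,1/\varepsilon)$ [17, 12]. The bounds in (a) and (b) therefore also hold for agnostic learning, under the same assumptions on $Q$.

## 5. LIMITS OF EFFICIENT DISCOVERY

We first show that the output of the discovery problem cannot be restricted to itemsets or attribute sets.

**Theorem 3.** *For some constant $\varepsilon_0>0$, it is NP-hard to find an attribute set of interestingness at least $\mathrm{OPT}-\varepsilon_0$, given an explicit binary database and a network without edges.*

*Proof.* Minimum vertex cover on cubic graphs is NP-hard to approximate within some constant factor greater than 1 [1]. Take a cubic graph on $m>8$ vertices, with minimum cover size $\nu\ge m/2$. For each edge, create a record with ones at its endpoints and zeros elsewhere. Under $Q$, let each attribute be 1 independently with probability $1/(2m)$. Put $\vartheta=1-1/(2m)$.

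An itemset containing a one has interestingness at most $2/m$. The all-zero itemset on $S$ has probability $\vartheta^{|S|}$ under $Q$. Its frequency is the fraction $\mu(S)$ of uncovered edges, and $\mu(S)\le1-|S|/m\le\vartheta^{|S|}$. Its interestingness is therefore $\vartheta^{|S|}-\mu(S)$.

Adding an endpoint of an uncovered edge lowers $\mu$ by at least $2/(3m)$ and lowers $\vartheta^{|S|}$ by at most $1/(2m)$. Hence $\mathrm{OPT}=\vartheta^\nu\ge1/2$. For $\varepsilon_0\le1/4$, an $\varepsilon_0$-optimal set extends greedily to a cover $S'$ with $\vartheta^{|S'|-\nu}\ge1-2\varepsilon_0$. This gives $|S'|-\nu\le8m\varepsilon_0\le16\varepsilon_0\nu$. ∎

Next, statistical query algorithms cannot improve the factor $\log(1/\varepsilon)$ in Theorem 1(b). Such an algorithm accesses $P$ only through estimates of $Ph$, for functions $|h|\le1$, with some tolerance $\gamma$. The proof is the usual parity argument [6].

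**Theorem 4.** *Let $Q$ be uniform on $\{0,1\}^m$, let $1\le k\le m$, and let $\varepsilon=2^{-k-1}$. Suppose $M$ statistical queries of tolerance $\gamma$ suffice to solve the excess problem with probability $2/3$. Then $M\gamma^{-2}+\varepsilon^{-2}\ge\frac23\binom mk$.*

*Proof.* For $|S|=k$, let $P_S$ be uniform on the records with even parity on $S$. Then $\mathrm{OPT}^+\ge2\varepsilon$, and $P_Sh-Qh$ is the Fourier coefficient $\hat h(S)$.

Fix the algorithm's coins and answer each query with $Qh$. By Parseval's identity, each answer is invalid for at most $\gamma^{-2}$ sets $S$. The resulting output has excess at least $\varepsilon$ for at most $\varepsilon^{-2}$ sets. Averaging over the coins and $S$ proves the claim. ∎

## 6. CONCLUSION

For the models considered here, the search over all itemsets can be replaced by linear programming. At fixed accuracy this takes polynomial time for excesses over any given hidden Markov model, and for deviations of either sign from networks of bounded treewidth and domain size.

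The results are theoretical. The constants in the exponents are large, we report no experiments, and a thresholded score is harder to read than an itemset. We leave open whether the dependence on $\log\log m$ in case (c) can be removed, and whether the exponent in case (b) can be made independent of $w$ and $r$.

# APPENDIX

## A. PROOF OF THEOREMS 1 AND 2

Section A.1 reduces Theorem 1 to Theorem 2. Sections A.2 and A.3 construct upper bounds for itemsets, and Section A.4 constructs upper bounds for their complements. Unless stated otherwise, $\mathbb E$ and the $L_2$ norm $\|\cdot\|$ refer to $Q$.

### A.1 An Upper Bound in the Span Suffices

**Lemma 1.** *Let $h$ be an indicator function. Suppose some $u\in\operatorname{span}\mathcal F$ satisfies $u\ge h$ everywhere and $Qu\le Qh+\varepsilon/16$. Then, with probability at least $1-\delta$, the returned event satisfies $P(A)-Q(A)\ge Ph-Qh-\varepsilon$.*

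*Proof.* Consider one repetition. The events $\{p>\theta\}$ have VC dimension at most $L$. With a sufficiently large constant in step 1a, the standard uniform convergence bound shows that, with probability at least $3/4$, all these events and $h$ have empirical frequencies within $\varepsilon/8$ of their probabilities under both sources. By Markov's inequality, $\hat Q(u-h)\le\varepsilon/4$ with probability at least $3/4$.

Suppose both statements hold. Since $\min(u,1)\ge h$ and $u\ge0$, the optimum of step 1b is at least
$$\hat Ph-\hat Qu\ge Ph-Qh-\varepsilon/2 .$$
For every real $p$,
$$\min(p,1)\le\int_0^1\mathbf 1[p>\theta]\,d\theta\le\max(p,0).$$
Some threshold therefore has an empirical difference at least as large as the optimum. The stored event has true difference at least $Ph-Qh-3\varepsilon/4$.

Each repetition succeeds with probability at least $1/2$, so some repetition succeeds with probability at least $1-\delta/2$. With probability at least $1-\delta/2$, the final selection loses at most $\varepsilon/4$. ∎

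Step 1b is a feasible linear program with one auxiliary variable per record and value at most 1. In step 1c it suffices to try $\theta=0$ and the sample values of $p$ in $[0,1)$. The running time is thus polynomial in $L$, $1/\varepsilon$ and the factors omitted in Theorem 1. Theorem 2 with accuracy $\varepsilon/16$, applied to the best itemset or its complement, now yields Theorem 1.

### A.2 Predictable Models Admit Upper Bounds of Constant Degree

In the next lemma $Q$ is arbitrary. Let $g=\prod_ta_t$, where $a_t\in\{0,1\}$ depends only on $x_{\le t}$, and let $f=1-g$. We say that $t$ is *violated* if $a_t=0$. Define
$$e_t=Q(\text{no violation after }t\mid x_{\le t}),\qquad Z=\sum_t(1-a_t)e_t, \tag{1}$$
with any values in $[0,1]$ for $e_t$ on prefixes of probability zero. Then $Z=0$ wherever $g=1$.

**Lemma 2.** *We have $\mathbb E\,e^{Z/2}\le2$, and $\mathbb E[fe^{-2\tau Z}]\le1/(2\tau)$ for every $\tau>0$.*

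*Proof.* Let $\ell_t$ indicate that $t$ is the last violation. Put
$$\Delta_t=(1-a_t)e_t=\mathbb E[\ell_t\mid x_{\le t}].$$
Since $\sum_t\ell_t=f\le1$, we have $\mathbb E[\sum_{t\ge s}\Delta_t\mid x_{\le s}]\le1$ for every $s$. Also,
$$Z^j\le j!\sum_{t_1\le\dots\le t_j}\Delta_{t_1}\cdots\Delta_{t_j}.$$
Summing out the indices from the last to the first gives $\mathbb EZ^j\le j!$. Hence $\mathbb Ee^{Z/2}\le\sum_{j\ge0}2^{-j}=2$.

Let $Z_t=\sum_{s\le t}\Delta_s$. When $\ell_t=1$ we have $Z=Z_t$, so
$$\mathbb E[fe^{-2\tau Z}]=\sum_t\mathbb E[\ell_te^{-2\tau Z_t}]=\mathbb E\sum_t\Delta_te^{-2\tau Z_t}\le\int_0^\infty e^{-2\tau z}\,dz .$$
The last step holds for each record, because the sum is a lower Riemann sum. ∎

We will use the following observation twice:
$$\text{if }y=1\text{ wherever }g=1,\text{ then }\quad y^2\ge g\quad\text{and}\quad\mathbb E(y^2-g)=\|y-g\|^2. \tag{2}$$

Call $g$ a *box* if each $a_t$ depends only on $x_t$. Every itemset is a box.

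**Lemma 3.** *Theorem 2(a) holds for every box $g$.*

*Proof.* Definition 3 gives $\tilde e_t\in\operatorname{span}_j\varphi_{t,j}$ with $e_t/\kappa\le\tilde e_t\le e_t$ almost surely. Put $Y=\sum_t(1-a_t)\tilde e_t$. This is a linear combination of the functions $\mathbf 1[x_t=a]\varphi_{t,j}$. It vanishes wherever $g=1$, and $Z/\kappa\le Y\le Z$ almost surely. With $\tau=2\kappa/\varepsilon$, Lemma 2 gives
$$\|g-e^{-\tau Y}\|^2=\mathbb E[fe^{-2\tau Y}]\le\frac\kappa{2\tau}=\frac\varepsilon4 .$$

The Laguerre polynomials satisfy $\mathrm{Lag}_j(0)=1$ and $|\mathrm{Lag}_j(z)|\le e^{z/2}$ for $z\ge0$ [21, (7.21.3)]. With $\lambda=2\tau/(1+2\tau)$, their generating function [21, (5.1.9)] reads
$$e^{-\tau z}=(1-\lambda)\sum_{j\ge0}\lambda^j\,\mathrm{Lag}_j(z/2).$$
Define
$$\pi(z)=\lambda^n+(1-\lambda)\sum_{j<n}\lambda^j\,\mathrm{Lag}_j(z/2).$$
Then $\pi(0)=1$, and $|\pi(z)-e^{-\tau z}|\le2\lambda^ne^{z/4}$ for $z\ge0$. By Lemma 2,
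$$\|\pi(Y)-e^{-\tau Y}\|^2\le8\lambda^{2n}\le\varepsilon/4$$
for a suitable $n=O(\tau\log(1/\varepsilon))$. Thus $\|\pi(Y)-g\|^2\le\varepsilon$. By (2), $u=\pi(Y)^2$ has the required properties, and its degree in $Y$ is at most $2n$. ∎

### A.3 Bounded Treewidth Admits Upper Bounds with a Logarithmic Exponent

**The tree.** A graph of treewidth $w$ on $n\ge1$ vertices has a nonempty set of at most $w+1$ vertices whose removal leaves two mutually nonadjacent parts, each of size at most $2n/3$. Such a set can be computed from a tree decomposition. Arrange it as a path, and attach the recursively constructed trees of the nonempty parts below its last vertex.

Applied to the moral graph, this gives a binary tree $T$ on the attributes. Its height, counted in vertices, is
$$H\le(w+1)(1+\log_{3/2}m).$$
Every moral edge joins a vertex to one of its ancestors, so every family of the network lies on a root path. A binary tree has at most $4^j$ ancestor-closed sets of size $j$. Hence there are at most $(8r)^k$ rooted itemsets of length at most $k$.

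A *path function at $v$* depends only on $v$ and its ancestors. A *tree law* draws each attribute, from the root downwards, from a kernel that depends only on its ancestors. Any distribution proportional to a product of nonnegative path functions is a tree law, as one sees by summing out from the leaves. In particular $Q$ is a tree law. The class is also closed under conditioning on the values of a root path and under deleting a subtree.

Conditional expectations given ancestors are defined through the kernels, so they exist on all assignments. We write $T_v$ for the subtree at $v$.

**Cost.** A function has *cost at most $d$* if it is a linear combination of rooted itemsets of length at most $d$ whose absolute coefficients sum to at most $(2r)^d$. Costs add under multiplication and are preserved by convex combinations. Summing at most $(2r)^j$ functions, or multiplying by a scalar of absolute value at most $(2r)^j$, adds at most $j$.

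**Lemma 4.** *Let $Q$ be a tree law on a binary tree of height at most $H$. Let $g=\prod_va_v$, where $a_v\in[0,1]$ is a path function at $v$. For every integer $n\ge0$ there is a function $p$ of cost at most $nH$ with $\|g-p\|^2\le8(8/9)^n$.*

*Proof.* Let $q_v$ be the expectation of $\prod_{u\in T_v}a_u$ given the proper ancestors of $v$. Put $b_v=a_v\prod_cq_c$, where $c$ ranges over the children of $v$. Then $q_v$ is the conditional mean of $b_v$. Define polynomials in $\rho$ from the leaves upwards by
$$G_v(\rho)=q_v+\rho\,(b_v-q_v)+\Big(a_v\prod_cG_c(\rho)-b_v\Big). \tag{3}$$
Induction gives three facts.

1. $G_v(1)=\prod_{u\in T_v}a_u$ and $G_v(0)=q_v$.
2. Given the proper ancestors of $v$, the mean of $G_v(\rho)$ is $q_v$.
3. For $j\ge1$, the coefficient of $\rho^j$ is a sum with one term for each $j$-element antichain in $T_v$. That term is bounded by 1 in absolute value and depends only on the root paths of the antichain.

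For the third fact, the antichain $\{v\}$ contributes $b_v-q_v$. Any other nonempty antichain contributes $a_v$ times one term from each child, where a child whose subtree misses the antichain supplies $q_c$.

Fix a complex $\rho$ with $|\rho|^2=9/8$. Let $F_v$ be the mean of $|G_v(\rho)|^2$ given the proper ancestors of $v$. We claim that
$$F_v\le\sqrt{q_v}. \tag{4}$$
Given $x_v$ as well, the child subtrees are independent. The bracket in (3) then has mean zero and second absolute moment $a_v^2\prod_cF_c-b_v^2$. Writing $\mathbb E_v$ for the average over $x_v$, we obtain
$$F_v=\mathbb E_v\Big[a_v^2\prod_cF_c\Big]+\tfrac18\big(\mathbb E_vb_v^2-q_v^2\big)\le\mathbb E_v\Big[\sqrt{b_v}+\tfrac18b_v^2\Big]-\tfrac18q_v^2 .$$
The inequality uses (4) for the children and $a_v^2\le\sqrt{a_v}$. The function $\sqrt b+b^2/8$ is concave on $[0,1]$, so Jensen's inequality proves (4).

At the root, write $G(\rho)=\sum_jg^{(j)}\rho^j$. Averaging (4) over the circle gives
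$$\sum_j(9/8)^j\|g^{(j)}\|^2\le1 .$$
For $p=\sum_{j\le n}g^{(j)}$, the triangle and Cauchy–Schwarz inequalities yield
$$\|g-p\|^2\le\sum_{j>n}(8/9)^j=8(8/9)^n .$$
Finally, $p$ has at most $(m+1)^n\le2^{nH}$ terms. Each expands into at most $r^{nH}$ rooted itemsets of length at most $nH$, with coefficients in $[-1,1]$. ∎

Call a product of $\{0,1\}$-valued path functions a *tree condition*. Itemsets are tree conditions.

**Lemma 5.** *Under a tree law of height at most $H$, every tree condition $g$ has a function $u\ge g$ of cost $O(H\log(1/\varepsilon))$ with $\mathbb Eu\le\mathbb Eg+\varepsilon$.*

*Proof.* Number the vertices in preorder. The vertices after $t$ form full subtrees $T_c$ whose parents lie on the root path of $t$. We may therefore take $e_t$ in (1) to be the product of the corresponding $q_c$, which is a path function at $t$. So $Z$ is a sum of fewer than $2^H$ path functions with values in $[0,1]$, and it has cost at most $H$.

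Put $\tau=2/\varepsilon$. Lemma 2 gives $\|g-e^{-\tau Z}\|^2\le\varepsilon/4$. Write
$$e^{-\tau Z}=1-\tau ZM,\qquad M=\frac1\tau\int_0^\tau e^{-\sigma Z}\,d\sigma .$$
Each $e^{-\sigma Z}$ is a product of $[0,1]$-valued path functions. Since the record space is finite, $M$ is a finite convex combination of such products.

The distribution $Q'$ proportional to $e^{Z/2}Q$ is also a tree law. Apply Lemma 4 under $Q'$ to each product, and take the same convex combination. This gives $p$ of cost at most $nH$ with $\mathbb E_{Q'}(M-p)^2\le8(8/9)^n$. Using $z^2\le3e^{z/2}$ for $z\ge0$ and $\mathbb Ee^{Z/2}\le2$, we get
$$\mathbb E[Z^2(M-p)^2]\le6\,\mathbb E_{Q'}(M-p)^2\le48(8/9)^n .$$

Let $y=1-\tau Zp$. For a suitable $n=O(\log(1/\varepsilon))$ we have $\|y-e^{-\tau Z}\|^2\le\varepsilon/4$, and hence $\|y-g\|^2\le\varepsilon$. Moreover $y=1$ wherever $g=1$. By (2) we may take $u=y^2$, whose cost is at most $2((n+1)H+\log\tau+1)$. ∎

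### A.4 Complements Admit Upper Bounds as Well

We could split $f=1-g$ according to the first violation and bound each part by the preceding lemmas. That would multiply the error by the expected number of violations, which may be of order $m$. We instead split into blocks, and we declare a violation wherever a later one is nearly certain. The expected number of remaining violated blocks is then bounded independently of $m$.

We return to the setting of (1). Let $J_1<\dots<J_n$ be disjoint nonempty intervals of attributes, called *blocks*, and let $J_0$ contain the other attributes. Assume that $a_t$ depends only on $x_{J_0}$ for $t\in J_0$. Assume also that each block has a *context* $K_i\subseteq J_0$ and an index $t_i$ with these properties:

- **(S1)** $\max(J_i\cup K_i)\le t_i$, and $t_i<\min J_{i+1}$ if $i<n$.
- **(S2)** $g_i=\prod_{t\in J_i}a_t$ depends only on $x_{J_i\cup K_i}$. Given $x_{K_i}$, the block $x_{J_i}$ is independent of all other attributes.
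- **(S3)** $e_{t_i}$ depends only on $x_{K_i}$.

Fix $0<\gamma\le1/2$ and define
$$\beta_i=\mathbf 1[e_{t_i}<\gamma],\qquad g_0=\prod_{t\in J_0}a_t\prod_{i=1}^n(1-\beta_i),\qquad f_i=1-g_i,\qquad h_i=\prod_{j=0}^{i-1}g_j .$$

**Lemma 6.** *Let $\eta\ge0$, and suppose $U_0\ge f_0$ and $\mathbb EU_0\le e^\eta\,\mathbb Ef_0$. For each $i\ge1$ and each assignment $\alpha$ to $K_i$ with $\beta_i(\alpha)=0$, let $U_{i\alpha}$ depend only on $x_{J_i}$, and let $u_{i\alpha}$ depend only on the other attributes. Suppose that $U_{i\alpha}\ge f_i$ and $u_{i\alpha}\ge h_i$ on $\{x_{K_i}=\alpha\}$. If $Q(\alpha)>0$, suppose also that*
$$\mathbb E[U_{i\alpha}\mid\alpha]\le e^\eta\,\mathbb E[f_i\mid\alpha],\qquad \mathbb E[u_{i\alpha}\mid\alpha]\le\mathbb E[h_i\mid\alpha]+\gamma^2 .$$
*Then*
$$U=U_0+\sum_{i=1}^n\ \sum_{\alpha:\,\beta_i(\alpha)=0}\mathbf 1[x_{K_i}=\alpha]\,U_{i\alpha}\,u_{i\alpha} \tag{5}$$
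*satisfies $U\ge f$ everywhere and $\mathbb EU\le e^{\eta+3\gamma}\,\mathbb Ef$.*

*Proof.* Put
$$f'=1-\prod_{i=0}^ng_i=f_0+\sum_{i=1}^nf_ih_i .$$
Since $h_i=0$ when $\beta_i=1$, we have $U\ge f'\ge f$.

The difference $f'-f$ indicates that $g=1$ and some $\beta_i$ equals 1. The event that $i$ is the first index with $\beta_i=1$ is determined by $x_{\le t_i}$. On this event, the conditional probability of $g=1$ is at most $e_{t_i}<\gamma$. Summing over $i$ gives
$$\mathbb Ef'-\mathbb Ef\le\gamma\,Q(\text{some }\beta_i=1)\le\gamma\,\mathbb Ef' . \tag{6}$$

The event that block $i$ contains a violation and none occurs after $t_i$ has probability $\mathbb E[f_ie_{t_i}]$. By (S1) these events are disjoint, and each implies $f=1$. Therefore
$$\gamma\sum_{i=1}^n\mathbb E[(1-\beta_i)f_i]\le\sum_{i=1}^n\mathbb E[f_ie_{t_i}]\le\mathbb Ef . \tag{7}$$

Given $\alpha$, (S2) makes $U_{i\alpha}$ independent of $u_{i\alpha}$, and $f_i$ independent of $h_i$. With (6) and (7), this yields
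$$\mathbb EU\le e^\eta\Big(\mathbb Ef'+\gamma^2\sum_{i=1}^n\mathbb E[(1-\beta_i)f_i]\Big)\le e^\eta\Big(\frac1{1-\gamma}+\gamma\Big)\mathbb Ef .$$
The last bracket is at most $1+3\gamma\le e^{3\gamma}$. ∎

In both applications below, we take $U_{i\alpha}=u_{i\alpha}=1$ when $Q(\alpha)=0$.

**Lemma 7.** *There is an absolute constant $C$ such that the following holds for $0<\eta\le1$. Under a tree law of height at most $H$, the complement $f$ of any tree condition has a function $U\ge f$ of cost at most $CH\log(8/\eta)$ with $\mathbb EU\le e^\eta\,\mathbb Ef$.*

*Proof.* We use induction on $H$, simultaneously for all $\eta$. For $H=1$, take $U=f$.

For $H\ge2$, put $H'=\lceil H/2\rceil\le2H/3$ and use preorder. Let $J_0$ consist of the top $H'$ levels, and let the blocks be the subtrees hanging below them. Let $K_i$ consist of the proper ancestors of the root of block $i$, and let $t_i$ be the last vertex of that block. Properties (S1) and (S2) are immediate. The subtrees that follow $t_i$ have their parents in $K_i$, which gives (S3).

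Set $\gamma=\eta/6$. Each $\beta_i$ is a path function in the top tree, so $g_0$ is a tree condition there. For fixed $\alpha$, each $g_i$ is a tree condition on its block. These trees have height at most $H'$, so the induction hypothesis with $\eta/2$ supplies $U_0$ and the $U_{i\alpha}$.

The function $h_i$ is a tree condition on the tree with block $i$ deleted. Lemma 5, under the law conditioned on $\alpha$ and with accuracy $\gamma^2$, supplies $u_{i\alpha}$. Lemma 6 now gives $\mathbb EU\le e^{\eta/2+3\gamma}\,\mathbb Ef=e^\eta\,\mathbb Ef$.

Multiplying an itemset rooted in block $i$ by $\mathbf 1[x_{K_i}=\alpha]$ makes it rooted in the whole tree and adds $H'$ to its length. There are at most $(2r)^{H'}$ pairs $(i,\alpha)$. So, for an absolute constant $C_1$, the cost of (5) is at most
$$CH'\log(16/\eta)+C_1H\log(8/\eta).$$
Since $\log(16/\eta)\le\frac43\log(8/\eta)$, this is at most $(\frac89C+C_1)H\log(8/\eta)$. Taking $C\ge\max\{1,9C_1\}$ completes the induction. ∎

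Lemma 5, together with Lemma 7 for $\eta=\varepsilon/2$, proves Theorem 2(b), because $e^{\varepsilon/2}-1\le\varepsilon$.

**Lemma 8.** *Let $Q$ be a Markov chain of length $m\le2^{2^j}$, and let $0<\gamma\le1/2$. The complement $f$ of any box has a function $U\ge f$ with $\mathbb EU\le e^{3\gamma j}\,\mathbb Ef$ that is a linear combination of itemsets of length at most $2+O(j\gamma^{-2}\log(1/\gamma))$.*

*Proof.* For $j=0$, take $U=f$. For $j\ge1$, put $b=2^{2^{j-1}}$. Let $J_0$ consist of $m$ and the multiples of $b$ up to $m$, and let the blocks be the maximal remaining intervals. Each of these sets has at most $b$ elements. Let $K_i$ contain the one or two neighbors of $J_i$, and let $t_i$ be its right neighbor. Then (S1) holds by construction, and the Markov property gives (S2) and (S3).

Since $\beta_i$ depends only on $x_{t_i}$, the functions $g_0$, $g_i$ and $h_i$ are boxes. A Markov chain remains Markov when some coordinates are conditioned on or deleted. The induction hypothesis therefore supplies $U_0$ and the $U_{i\alpha}$, with $\eta=3\gamma(j-1)$.

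Lemma 3, with $\kappa=1$, state indicators as the $\varphi_{t,\cdot}$ and accuracy $\gamma^2$, supplies $u_{i\alpha}$ as a combination of itemsets of length $O(\gamma^{-2}\log(1/\gamma))$. Lemma 6 gives the bound on $\mathbb EU$. In (5), the length grows by at most 2 plus the length used by $u_{i\alpha}$. ∎

Take $j=\Lambda$ and $\gamma=\varepsilon/(6\Lambda)$ in Lemma 8. Together with Lemma 3, this proves Theorem 2(c). Theorem 2 is now established in all three cases, and Theorem 1 follows by Section A.1. ∎
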